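# Round complexity of projection-based Riemannian federated learning: lower bounds and a separation between RFedProj and RFedRL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aggregation rules RFedProj and RFedRL accept any client optimizer, but they have been analyzed only with projected SGD, which gives them the same guarantee. We ask how much a better optimizer can gain. We work on Stiefel manifolds of unrestricted dimension, with a large client population, bounded heterogeneity and bounded average smoothness. Clients share a stateless *block-respecting* optimizer, a manifold analogue of a zero-respecting method. Take exact gradients, unit problem constants, $k$ clients per round and no uniform gradient bound. Then RFedRL needs $\Theta(\varepsilon^{-3}+\varepsilon^{-4}/k)$ rounds to reach $\varepsilon$-stationarity, whatever the number of local steps. RFedProj needs only $\varepsilon^{-2}+\varepsilon^{-4}/k$ rounds, up to a factor $\sqrt{\log(1/\varepsilon)}$. The gain comes from clients that randomly flip the sign of the global model, which makes the projection act as a server stepsize of nearly $\sqrt k$. No optimizer in the class gains more than $\sqrt k$. Under full participation and a gradient bound $G\ge1$, the complexity of RFedRL is $\Theta(\min\{G,1/\varepsilon\}\,\varepsilon^{-2})$.

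*Keywords:* federated learning, Riemannian optimization, Stiefel manifold, lower bounds

## 1. Introduction

### 1.1. Motivation

Pautrel, Bouchard, Ginolhac and Mian [1] study two inexpensive ways to aggregate client models on a compact submanifold. RFedProj projects their Euclidean mean onto the manifold. RFedRL averages their tangent components at the current iterate and retracts. With projected SGD on the clients, both rules converge at rate $O(1/\sqrt T)$. The analysis assumes a uniform bound $G$ on client gradients and caps the total local stepsize at order $1/G$, so that all computations stay in a tube around the manifold. Within that tube the rules agree to first order.

A distinctive feature of this framework is that it fixes the server and leaves the client optimizer free. Its limits are therefore set by the *best* client optimizer for each rule. Can a better optimizer remove the cost of the stepsize cap? Do the two rules remain equivalent?

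For a broad class of optimizers, we show that the cost is unavoidable for RFedRL. A fraction $q\approx\varepsilon^2/\sigma^2$ of the clients can carry an entire gradient of size $\varepsilon$ without exceeding heterogeneity $\sigma^2$. In Euclidean space, these clients make up for their rarity by sending long updates. On a circle they cannot, and the average moves by only $O(q)$ per round.

RFedProj has a way around this obstacle. Its projection on the Stiefel manifold is scale invariant, so shrinking the normal component of the mean magnifies the tangent component. RFedRL discards the normal component and cannot use it.

### 1.2. Related work

The two rules build on the barycenters of [4]. They were applied to SPDNet in [2] and extended to private learning in [3], again with an analysis for local SGD. Other Riemannian federated methods use Karcher-flow aggregation [5], drift correction [6], or gradient streams with a server stepsize [7]. These works provide convergence guarantees. We know of no earlier lower bound on the round complexity of RFedProj or RFedRL, and of no separation between them.

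In Euclidean space, FedAvg with one local step is minibatch SGD and needs $O(\varepsilon^{-2}+\varepsilon^{-4}/k)$ rounds [8]. Client-drift lower bounds [9, 10, 11, 12] concern several local SGD steps on convex problems. Our additional term is present for every number of local steps, including one, so it cannot follow from a Euclidean lower bound.

Our Stiefel instance adapts the zero-chain of Carmon et al. [13], the rarely revealed link and smooth gating of Arjevani et al. [14], and the odd–even splitting of Arjevani and Shamir [15]. Those arguments count the rounds needed to *discover* a coordinate. We also bound the rounds needed to *move* it. The bias in our upper bound is analogous to gradient-clipping bias [16]. An explicit server stepsize $\sqrt k$ appears in [9], whereas here the server is left unchanged.

### 1.3. Contributions

Table 1 summarizes the results. Section 4 gives their dependence on the problem constants.

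**Table 1:** Rounds to $\varepsilon$-stationarity with exact gradients, unit problem constants and $n\ge\varepsilon^{-2}$ clients. The last four rows concern Stiefel manifolds of unrestricted dimension.

| Source | Aggregation | Client optimizer | Gradient bound | Rounds |
|---|---|---|---|---|
| [8] | Euclidean mean | One step | None | $O(\varepsilon^{-2}+\varepsilon^{-4}/k)$ |
| [1] | Both rules | Projected SGD | $G$ | $O(\mathrm{poly}(G)\,\varepsilon^{-4})$ |
| Here | RFedRL, $k=n$ | Best block-respecting | $G\ge1$ | $\Theta(\min\{G,1/\varepsilon\}\,\varepsilon^{-2})$ |
| Here | RFedRL | Best block-respecting | None | $\Theta(\varepsilon^{-3}+\varepsilon^{-4}/k)$ |
| Here | RFedProj | Best sign-preserving | None | $\Theta(\varepsilon^{-3}+\varepsilon^{-4}/k)$ |
| Here | RFedProj | Best block-respecting | None | $\varepsilon^{-2}+\varepsilon^{-4}/k$, up to $\sqrt{\log(1/\varepsilon)}$ |

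- **Lower bounds over client optimizers.** On Stiefel manifolds, our bounds hold for all block-respecting optimizers, including SGD, momentum methods and Adam restarted at each round. Under full participation, we also construct a closed curve on which the $\varepsilon^{-3}$ bound needs only one hypothesis on the optimizer: a client with zero loss returns the model it received.

- **A signed client step.** Inserting a random sign in the projected gradient step makes RFedProj polynomially faster, for large $k$, than RFedRL with any block-respecting optimizer. The analysis needs neither a gradient bound nor a tube condition.

- **The limit of sign flipping.** For block-respecting optimizers, RFedProj divides the geometric term of the complexity by at most $O(\sqrt k)$. The signed step attains this up to the square root of a logarithm.

## 2. Riemannian geometry background

**Manifold setup.** Let $\mathcal M$ be a compact smooth submanifold of a Euclidean space, with the Frobenius norm in the matrix case. We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$, so that $\operatorname{grad}f=P_x\nabla f$. We write $\mathcal P_{\mathcal M}(y)$ for a nearest point of $\mathcal M$ to $y$. If there are several, we take one closest to the current global iterate. This convention matters only for RFedProj in Theorem 4.7.

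**Proximal smoothness.** The manifold is $1$-proximally smooth if every point at distance less than $1$ from it has a unique nearest point. By Federer [18, Theorem 4.18], this is equivalent to

$$\operatorname{dist}(y-x,T_x\mathcal M)\le\tfrac12\|y-x\|^2\qquad(x,y\in\mathcal M).\tag{1}$$

Letting $y\to x$ along a unit-speed geodesic shows that its acceleration, which is normal, has norm at most $1$. Hence

$$\|\operatorname{Exp}_x(u)-x-u\|\le\tfrac12\|u\|^2\qquad(u\in T_x\mathcal M).\tag{2}$$

**The Stiefel manifold.** On $\mathrm{St}(d,p)=\{x\in\mathbb R^{d\times p}:x^\top x=I_p\}$, we have $P_x(w)=w-x\operatorname{sym}(x^\top w)$. The normal part of $y-x$ is $-\frac12x(y-x)^\top(y-x)$, so (1) holds. This manifold is symmetric about the origin and lies on a sphere centered there. In particular, $w$ and $aw$ have the same nearest points for every $a>0$.

**Block-diagonal points.** Let $\mathcal B\subset\mathbb R^{2N\times N}$ be the space of matrices whose $j$th column is supported on rows $2j-1$ and $2j$, for each $j$. We call these two entries *block $j$* and view them as a complex number. A point of $\mathcal B\cap\mathrm{St}(2N,N)$ has blocks $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_N}$.

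At such a point, $P_x$ acts on $\mathcal B$ blockwise, by projection onto the tangent line of each circle. Projecting $w\in\mathcal B$ onto the manifold amounts to maximizing $\langle w,y\rangle$. By Cauchy–Schwarz in each column, this normalizes every nonzero block. If the current iterate is in $\mathcal B$, our convention fills each zero block with the corresponding block of that iterate.

## 3. Riemannian federated learning framework

### 3.1. Problem formulation

There are $n\ge2$ clients with objectives $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z)$, and $F=\frac1n\sum_if_i$. A run of $T$ rounds is *$\varepsilon$-stationary* if

$$\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2\le\varepsilon^2.$$

### 3.2. Federated training protocol

In round $t$, the server draws a uniformly random set $S_t$ of $k$ clients and sends them $x_t$. Each client makes up to $\tau$ gradient queries with minibatches of size $B$, and returns $y_i\in\mathcal M$. With $\bar y=\frac1k\sum_{i\in S_t}y_i$, the rules of [1] are

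$$x_{t+1}^{\rm RFedProj}=\mathcal P_{\mathcal M}(\bar y),\qquad x_{t+1}^{\rm RFedRL}=\mathcal P_{\mathcal M}\big(x_t+P_{x_t}(\bar y-x_t)\big).$$

A *client optimizer* is a procedure, common to all clients, that chooses the queries and the output. It may use the problem parameters, $t$, $x_t$, the gradients received in the current round, and fresh private randomness. It keeps no state between rounds, which excludes drift correction.

**Definition 3.1.** A client optimizer is *block-respecting* if it has the following property on each $\mathrm{St}(2N,N)$. Suppose that $x_t$ and all gradients received so far in the round lie in $\mathcal B$. Then the next query or output lies in $\mathcal B$, and agrees with $x_t$ up to sign on each block where all those gradients vanish. The optimizer is *sign-preserving* if, in addition, these signs are always positive.

Riemannian SGD, momentum methods, entrywise Adam and their clipped variants are sign-preserving, with any stepsizes and with the polar, QR or exponential retraction.

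Symmetry gives a second reason for this definition. Every deterministic optimizer that commutes with the maps $x\mapsto UxV$, for orthogonal $U$ and $V$, is block-respecting. Indeed, negating column $j$ together with rows $2j-1,2j$ fixes its inputs, which forces its output into $\mathcal B$. On a block with zero gradients, the reflection fixing that block of $x_t$ also fixes the inputs. This leaves only the choice of a sign.

### 3.3. Proposed client optimizers

Both optimizers spend all $\tau B$ samples at $x_t$ and form their average Riemannian gradient $\hat g_i$.

**Signed step.** Given $\beta\ge1$, each client independently draws $\xi_i\in\{-1,1\}$ with mean $1/\beta$ and returns

$$y_i=\mathcal P_{\mathcal M}(\xi_ix_t-\eta\hat g_i).\tag{3}$$

For $\beta=1$, this is an ordinary projected gradient step. For $\beta>1$ on a Stiefel manifold, $\bar y$ is close to $x_t/\beta-\eta\operatorname{grad}F(x_t)$. RFedProj then takes a step of size about $\beta\eta$, while the clients incur only the projection error of a step of size $\eta$.

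**Orthographic step.** On a Stiefel manifold, let $u=-\eta\hat g_i$ satisfy $\|u\|\le1/2$. The client returns the orthographic retraction [17]

$$y_i=x_t+u+x_tE,\qquad E=-\tfrac12(u+x_tE)^\top(u+x_tE).\tag{4}$$

For symmetric $E$, we have $\|u+x_tE\|^2=\|u\|^2+\|E\|^2$. The map defining $E$ therefore sends the symmetric matrices of norm at most $1/2$ into themselves, with Lipschitz constant $2^{-1/2}$. Its fixed point gives $y_i^\top y_i=I$ and $P_{x_t}(y_i-x_t)=u$.

Both steps are block-respecting. For (4), this follows by iterating the contraction from $E=0$.

## 4. Convergence analysis

Throughout, $c$, $C$ and the constants hidden in $\asymp$ are positive and universal.

### 4.1. Assumptions

**Assumption 4.1.** The manifold $\mathcal M$ is compact and $1$-proximally smooth.

**Assumption 4.2 (Smoothness).** Each $f_i$ extends to the ambient space with an $\ell_i$-Lipschitz gradient, and $\bar\ell:=\frac1n\sum_i\ell_i\le L$. For all $x,y\in\mathcal M$, we have $\|\operatorname{grad}F(x)\|\le L$ and

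$$F(y)\le F(x)+\langle\operatorname{grad}F(x),y-x\rangle+L\|y-x\|^2.\tag{5}$$

Inequality (5) is the descent inequality used in [1]. By (1), it holds whenever $\bar\ell\le L$ and $\|\nabla F\|\le L$ on $\mathcal M$.

**Assumption 4.3 (Stochastic gradients).** Samples are independent. Per-sample Riemannian gradients are unbiased, with variance at most $\sigma_{\rm sg}^2$ and norm at most $G\in[L,\infty]$.

**Assumption 4.4 (Objective range).** We have $\max_{\mathcal M}F-\min_{\mathcal M}F\le\Delta$, where $\Delta\le L$.

**Assumption 4.5 (Heterogeneity).** For all $x\in\mathcal M$, we have $\frac1n\sum_i\|\operatorname{grad}f_i(x)-\operatorname{grad}F(x)\|^2\le\sigma^2$.

The value $G=\infty$ means that no gradient bound is assumed. We set

$$\bar\sigma^2=\sigma^2+\frac{\sigma_{\rm sg}^2}{\tau B},\qquad V=\frac{n-k}{k(n-1)}\sigma^2+\frac{\sigma_{\rm sg}^2}{k\tau B}.$$

### 4.2. Main results

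**Theorem 4.6 (Upper bounds).** *Let Assumptions 4.1–4.5 hold.*

*(a) Use the signed step with $\eta=\alpha/\beta$, where*

$$\alpha=\min\Big\{\frac1{200L},\ \sqrt{\frac\Delta{LVT}},\ \Big(\frac{\beta^2\Delta}{\bar\sigma^4T}\Big)^{1/3}\Big\}.$$

*Suppose that $\beta=1$ with either rule, or that $1<\beta\le\sqrt{k/(8\log4T)}$ with RFedProj on a Stiefel manifold. Then*

$$\mathcal E_T\le C\bigg[\frac{L\Delta}T+\sqrt{\frac{L\Delta V}T}+\Big(\frac{\Delta\bar\sigma^2}{\beta T}\Big)^{2/3}\bigg].$$

*(b) Suppose that $G<\infty$ and $\mathcal M$ is a Stiefel manifold. RFedRL with the orthographic step and $\eta=\min\{1/(22G),\sqrt{\Delta/(LVT)}\}$ satisfies*

$$\mathcal E_T\le C\bigg[\frac{G\Delta}T+\sqrt{\frac{L\Delta V}T}\bigg].$$

To state the lower bounds, define

$$\Lambda=\min\Big\{G,\frac{\sigma^2}\varepsilon\Big\},\qquad\mathcal T(\beta)=\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\Lambda}{k\varepsilon^3}+\frac{\Delta\Lambda}{\beta\varepsilon^2}.$$

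**Theorem 4.7 (Lower bound on Stiefel manifolds).** *Let $0<\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$, $n\ge\Lambda/\varepsilon$ and $1\le k\le n$. There are an instance on $\mathrm{St}(2N,N)$ with $N\asymp L\Delta/\varepsilon^2$, satisfying Assumptions 4.1–4.5 with exact gradients, and a starting point with the following property. For every block-respecting optimizer and every $\tau$, with probability at least $1/2$,*

$$\|\operatorname{grad}F(x_t)\|\ge2\varepsilon\qquad\text{for all }t\le c\,\mathcal T(\beta).$$

*Here $\beta=1$ for RFedRL and $\beta=\sqrt k$ for RFedProj. For sign-preserving optimizers, $\beta=1$ with either rule.*

When $G=\infty$, the first two terms of $\mathcal T$ are the Euclidean minibatch rate. The third term, $\Delta\sigma^2/(\beta\varepsilon^3)$, is the cost of averaging points of the manifold. When $G\le\sigma^2/\varepsilon$ and $\beta=1$, it becomes $G\Delta/\varepsilon^2$. This is exactly the cost of the stepsize cap in [1].

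**Corollary 4.8 (Round complexity).** *Take $\varepsilon,n,k$ as in Theorem 4.7. For each rule, let $T^\star$ be the least $T$ for which some block-respecting optimizer is $\varepsilon$-stationary on all Stiefel instances satisfying Assumptions 4.1–4.5 with $\sigma_{\rm sg}=0$. If $G\ge\sigma^2/\varepsilon$, then*

$$T^\star_{\rm RFedRL}\asymp\mathcal T(1),\qquad c\,\mathcal T(\sqrt k)\le T^\star_{\rm RFedProj}\le C\,\mathcal T(\sqrt k)\sqrt{\log\mathcal T(\sqrt k)},$$

*and RFedProj restricted to sign-preserving optimizers has complexity $\asymp\mathcal T(1)$. If $k=n$, then $T^\star_{\rm RFedRL}\asymp(L+\Lambda)\Delta/\varepsilon^2$ for every $G\ge L$.*

For example, take $L=\Delta=\sigma=1$ and $G=\infty$. The linear speedup of RFedRL stops at $k\asymp1/\varepsilon$. That of RFedProj continues, up to the logarithmic factor, until $k\asymp1/\varepsilon^2$.

If the manifold may be chosen, the third term needs almost no hypothesis on the clients.

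**Theorem 4.9 (Lower bound on a curve).** *Let $0<\varepsilon\le c\min\{\sigma,\Delta\}$ and $k=n\ge\Lambda/\varepsilon$. There are a closed curve $\mathcal M\subset\mathbb R^N$ with $N\asymp\Delta/\varepsilon$, noiseless linear losses satisfying Assumptions 4.1–4.5, and a starting point with the following property. If clients with identically zero loss return $x_t$, then under either rule*

$$\|\operatorname{grad}F(x_t)\|\ge2\varepsilon\qquad\text{for all }t\le c\,\Delta\Lambda/\varepsilon^2,$$

*whatever points of $\mathcal M$ the other clients return.*

### 4.3. Proof outline

The proofs rest on four lemmas. Complete arguments are in the Supplementary material below (Sections S1–S5).

#### 4.3.1. Descent without a tube

Large client gradients send the points to be projected outside any fixed tube. We therefore use an inequality that holds for every displacement.

**Lemma 4.10 (Global descent inequality).** *Let $x\in\mathcal M$, let $w$ be any ambient vector, and let $y\in\mathcal M$ be any nearest point to $x+w$. Then*

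$$F(y)\le F(x)+\langle\operatorname{grad}F(x),w\rangle+11L\|w\|^2.$$

#### 4.3.2. One-round expected descent

Progress is governed by $\alpha=\beta\eta$, while the gradient bias caused by the client projections is governed by $\eta$.

**Lemma 4.11 (One-round descent).** *In the setting of Theorem 4.6(a), conditionally on the past,*

$$\mathbb E_tF(x_{t+1})\le F(x_t)-\frac\alpha6\|\operatorname{grad}F(x_t)\|^2+176L\alpha^2V+\frac{2\alpha^3\bar\sigma^4}{\beta^2}+\frac\Delta{2T}.$$

#### 4.3.3. A chain with rarely held links

For the lower bound, we isolate the part of a zero-chain that activates the next coordinate. Only a small fraction of the clients will hold this part.

**Lemma 4.12 (Split chain).** *There is a universal $C_0\ge1$ such that, for every $N$, there are functions $K,H^{\rm odd},H^{\rm even}:\mathbb R^N\to\mathbb R$ with $C_0$-Lipschitz gradients and the following properties.*

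*(a) We have $|K|\le4N$, $\|\nabla K\|\le C_0\sqrt N$, and $\|\nabla H^{\rm odd}\|,\|\nabla H^{\rm even}\|\le C_0$.*

*(b) If $|z_N|<3$, then some $j$ satisfies $|z_j|<3$ and $|\partial_jK(z)|\ge1/10$.*

*(c) Let $J\ge0$, and suppose that $|z_l|\le1$ for all $l>J$. Then $K^\circ:=K-H^{\rm odd}-H^{\rm even}$ satisfies $\partial_lK^\circ(z)=0$ for all $l>J$. For such $l$, also $\partial_lH^{\rm odd}(z)=0$ unless $l=J+1$ is odd, and $\partial_lH^{\rm even}(z)=0$ unless $l=J+1$ is even.*

#### 4.3.4. Speed of a single block

Each chain coordinate is encoded in one block, which must turn through an angle of about $\lambda\asymp\varepsilon/L$. For $0<\lambda\le1$, we measure its progress by

$$\Phi(\theta)=\frac{2\sin^2\theta}{\sin^2\theta+\lambda^2\cos^2\theta}.$$

This function is $\pi$-periodic, takes values in $[0,2]$, vanishes at $0$, and is at least $1$ when $|\sin\theta|\ge\lambda$.

**Lemma 4.13 (Speed limit).** *Let $0\le m\le k$, let $Z$ be a sum of $k-m$ i.i.d. signs, and fix $W\in\mathbb C$ with $|W|\le m$. For RFedRL, put $\delta=\arg(1+\mathrm i\operatorname{Im}W/k)$. For RFedProj, put $\delta=\arg(Z+W)$, with $\arg0=0$. Then, for every $\theta$,*

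$$\mathbb E\,\Phi(\theta+\delta)-\Phi(\theta)\le\frac{C\beta m}{k\lambda}.$$

*Here $\beta=1$ for RFedRL or when all signs equal $1$, and $\beta=\sqrt k$ otherwise.*

The delicate case is RFedProj with $Z$ near zero, where $\delta$ is heavy-tailed. The function $\Phi$ is chosen so that its increment is the real part of a simple fraction in $Z$. Its mean can then be bounded through the characteristic function of $Z$, with no logarithmic loss.

## 5. Conclusion

Over block-respecting optimizers and without a gradient bound, RFedProj and RFedRL have polynomially different round complexities on Stiefel manifolds when $k$ is large. The faster rule is RFedProj, whose projection can supply a server stepsize of nearly $\sqrt k$.

Several questions remain open. Our bounds for RFedProj differ by the square root of a logarithm. For $G<\sigma^2/\varepsilon$, we establish tightness only for RFedRL with full participation. The Stiefel instances have growing dimension and control only the average smoothness $\bar\ell$, which is the quantity appearing in the bounds of [1]. Fixed dimension and stateful clients would need separate arguments.

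## Supplementary material

### S1. Upper bounds

**Proof of Lemma 4.10.** Assume $r=\|w\|>0$. The vector $\nu=x+w-y$ is normal at $y$ and satisfies $\|\nu\|\le r$. Hence $\|y-x\|\le2r$.

For a unit vector $e\in T_x\mathcal M$, put $z=\operatorname{Exp}_x(re)$, so that $\|z-y\|\le3r$. Write $re=(z-y)-(x-y)-(z-x-re)$. Applying (1) at $y$ to the first two terms and (2) to the last gives

$$r|\langle\nu,e\rangle|\le\tfrac r2(9r^2+4r^2+r^2).$$

Thus $\|P_x\nu\|\le7r^2$. Substitute $y-x=w-\nu$ in the linear term of (5), and use $\|\operatorname{grad}F(x)\|\le L$ and $\|y-x\|^2\le4r^2$. ∎

**A variance bound.** Fix $x=x_t$. For any $1$-Lipschitz map $\phi$ from $T_x\mathcal M$ to a Euclidean space,

$$\operatorname{Var}\Big(\frac1k\sum_{i\in S_t}\phi(\hat g_i)\Big)\le V.\tag{6}$$

To see this, let $v_{\rm b}$ be the variance across clients of the means $\mathbb E\phi(\hat g_i)$, and let $v_{\rm w}$ be the average within-client variance. Put $\kappa=\frac{n-k}{k(n-1)}\le\frac1k$. By the formula for sampling without replacement, the left side of (6) equals

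$$\kappa v_{\rm b}+v_{\rm w}/k=\kappa(v_{\rm b}+v_{\rm w})+(1/k-\kappa)v_{\rm w}.$$

A $1$-Lipschitz map does not increase variance, since $\operatorname{Var}Y=\frac12\mathbb E\|Y-Y'\|^2$ for an independent copy $Y'$. Therefore $v_{\rm b}+v_{\rm w}\le\bar\sigma^2$ and $v_{\rm w}\le\sigma_{\rm sg}^2/(\tau B)$, which proves (6).

**Proof of Lemma 4.11.** Write $x=x_t$ and $g=\operatorname{grad}F(x)$. Define on $T_x\mathcal M$

$$\phi(v)=\eta^{-1}\max_\pm\operatorname{dist}(x\pm\eta v,\mathcal M).$$

This function is $1$-Lipschitz, and $\phi(v)\le\eta\|v\|^2/2$ by (2). The signed step satisfies

$$y_i=\xi_ix-\eta\hat g_i+\eta r_i,\qquad\|r_i\|\le\phi(\hat g_i).$$

For $\xi_i=-1$, this uses $\mathcal M=-\mathcal M$. Let $\bar\xi,\bar g,\bar\phi$ be the averages of $\xi_i,\hat g_i,\phi(\hat g_i)$ over $S_t$.

Consider the event $\mathcal G=\{|\bar\xi-1/\beta|\le1/(2\beta)\}$. It is certain if $\beta=1$. Otherwise, Hoeffding's inequality gives

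$$\mathbb P(\mathcal G^c)\le2e^{-k/(8\beta^2)}\le\frac1{2T}.$$

On $\mathcal G$, put $h=\eta/\bar\xi\in[2\alpha/3,2\alpha]$. In each case of the theorem, $x_{t+1}$ is a nearest point to $x+h(-\bar g+e)$ for some $e$ with $\|e\|\le\bar\phi$. For $\beta=1$ this is immediate from the two rules, and for $\beta>1$ it follows from scale invariance. Lemma 4.10 gives

$$F(x_{t+1})-F(x)\le-h\langle g,\bar g\rangle+h\|g\|\bar\phi+22Lh^2(\|\bar g\|^2+\bar\phi^2).$$

The pair $(\bar g,\bar\phi)$ is independent of $\bar\xi$. Put $b=\mathbb E\bar\phi$. By (6), the expectation of the right side given $\bar\xi$ is at most

$$-h\|g\|^2+h\|g\|b+22Lh^2(\|g\|^2+b^2+2V).\tag{7}$$

Since $\eta\|g\|\le1/200$,

$$b\le\tfrac\eta2(\|g\|^2+\bar\sigma^2)\le\|g\|/400+\eta\bar\sigma^2/2.$$

Also $22Lh\le0.22$ and $\|g\|b\le\|g\|^2/4+b^2$. Thus (7) is at most

$$h\big(-\tfrac12\|g\|^2+\eta^2\bar\sigma^4\big)+44Lh^2V\le-\frac\alpha3\|g\|^2+\frac{2\alpha^3\bar\sigma^4}{\beta^2}+176L\alpha^2V.$$

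On $\mathcal G^c$, the objective increases by at most $\Delta$. Since $\mathbb P(\mathcal G)\ge1/2$, the lemma follows. ∎

**Proof of Theorem 4.6.** Summing Lemma 4.11 over $t$ gives

$$\mathcal E_T\le\frac{9\Delta}{\alpha T}+1056L\alpha V+\frac{12\alpha^2\bar\sigma^4}{\beta^2}.$$

The stated choice of $\alpha$ proves (a).

For (b), the orthographic step is defined because $\eta G\le1/2$. RFedRL then gives $x_{t+1}=\mathcal P_{\mathcal M}(x_t-\eta\bar g)$ exactly. Lemma 4.10, (6) and $\eta\le1/(22L)$ yield

$$\mathbb E_tF(x_{t+1})\le F(x_t)-\tfrac\eta2\|g\|^2+11L\eta^2V.$$

Hence $\mathcal E_T\le2\Delta/(\eta T)+22L\eta V$, which proves (b). ∎

### S2. Proof of Lemma 4.12

Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. With $z_0=3$, set

$$Q(u,v)=\Psi(-u)(2-\arctan v)-\Psi(u)(2+\arctan v),$$

$$Q_j(z)=Q(z_{j-1},z_j),\qquad K=\sum_{j=1}^NQ_j.$$

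We have $|Q|\le4$, and $Q$ has bounded first and second derivatives. The Hessian of $K$ is tridiagonal with bounded entries. This gives all the stated bounds on $K$.

Both partial derivatives of $Q$ are nonpositive. Moreover, $\partial_vQ\le-1/10$ when $|u|\ge3>|v|$. Taking the smallest $j\ge1$ with $|z_j|<3$ proves (b).

Next, fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. Define

$$D_j(z)=\sum_{l\ge j}(|z_l|-1)_+^2,\qquad H_j=\chi(D_j)\,Q_j.$$

Let $H^{\rm odd}$ and $H^{\rm even}$ be the sums of the $H_j$ over odd and even $j$, respectively.

The gradient of $D_j$ is $2$-Lipschitz and has norm $2\sqrt{D_j}$, which is at most $1$ on the support of $\chi(D_j)$. Consequently $\nabla H_j$ is bounded and Lipschitz, with universal constants. The support of $H_j$ lies in

$$\{z:|z_{j-1}|\ge2,\ \ |z_l|\le3/2\text{ for all }l\ge j\}.$$

These closed sets are pairwise disjoint. Near any point, each of the two sums therefore equals a single $H_j$ or zero, and inherits the same bounds. This completes (a) and the Lipschitz claims.

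For (c), fix $l>J$. Since $|z_l|\le1$, we have $\partial_lD_j=0$ for every $j$. Hence

$$\partial_lH_j=\chi(D_j)\,\partial_lQ_j,\qquad\partial_lK^\circ=\sum_j(1-\chi(D_j))\,\partial_lQ_j.$$

Only $j\in\{l,l+1\}$ can contribute, and $D_j=0$ for these indices. Thus $\partial_lK^\circ=0$. Finally, $\nabla Q_j\ne0$ requires $|z_{j-1}|>2$, and hence $j\le J+1$. So $\partial_lH_j\ne0$ is possible only for $j=l=J+1$. ∎

### S3. Proof of Lemma 4.13

If $m=0$, then $\delta\in\pi\mathbb Z$ and the increment vanishes. If $m>k/2$, the increment is at most $2\le4m/k$. Assume from now on that $1\le m\le k/2$, and put $k'=k-m\ge k/2$.

Let $D=\sin^2\theta+\lambda^2\cos^2\theta$. Since $D\ge\lambda^2$ and $D\ge2\lambda|\sin\theta\cos\theta|$,

$$|\Phi'(\theta)|=4\lambda^2|\sin\theta\cos\theta|/D^2\le2/\lambda.$$

For RFedRL, $|\delta|\le m/k$, which proves the claim. For RFedProj, let $\mu$ be the mean of one sign.

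*Case $|\mu|\ge1/2$.* Chebyshev's inequality gives $\mathbb P(|Z|<k'/4)\le16/k'$. When $|Z|\ge k'/4$,

$$\operatorname{dist}(\delta,\pi\mathbb Z)\le\frac{\pi m}{2|Z|}\le\frac{2\pi m}{k'}.$$

The expected increment is at most $4\pi m/(\lambda k')+32/k'\le Cm/(k\lambda)$. This includes the case where all signs equal $1$.

*Case $|\mu|<1/2$.* Put $b=\operatorname{Im}W$. We may assume $b\ne0$, since otherwise $\delta\in\pi\mathbb Z$. For $\zeta\ne0$,

$$\Phi(\arg\zeta)=2-2\operatorname{Re}\frac{\lambda\operatorname{Re}\zeta}{\lambda\operatorname{Re}\zeta+\mathrm i\operatorname{Im}\zeta}.$$

Take $\zeta=e^{\mathrm i\theta}(Z+W)$, and write

$$v=Z+\operatorname{Re}W,\qquad A=\lambda\cos\theta+\mathrm i\sin\theta,\qquad A'=-\lambda\sin\theta+\mathrm i\cos\theta.$$

The denominator above equals $Av+A'b$. Since $A\sin\theta+A'\cos\theta=\mathrm i$,

$$\frac{\lambda(v\cos\theta-b\sin\theta)}{Av+A'b}-\frac{\lambda\cos\theta}A=\frac{-\mathrm i\lambda b}{A(Av+A'b)}.$$

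With $\omega=\operatorname{Re}W+bA'/A$, we obtain

$$\Phi(\theta+\delta)-\Phi(\theta)=2\operatorname{Re}\frac{\mathrm i\lambda b}{A^2(Z+\omega)}.\tag{8}$$

Since $\operatorname{Im}(A'\bar A)=\lambda$ and $|A|\ge\lambda$,

$$\rho:=|\operatorname{Im}\omega|=\lambda|b|/|A|^2\le m/\lambda.$$

The expectation of (8) is therefore at most $2\rho\,|\mathbb E(Z+\omega)^{-1}|$.

Conjugating $\omega$ does not change this modulus, so assume $\operatorname{Im}\omega>0$. Then $(Z+\omega)^{-1}=-\mathrm i\int_0^\infty e^{\mathrm iu(Z+\omega)}\,du$. Moreover,

$$|\mathbb Ee^{\mathrm iuZ}|=\big(1-(1-\mu^2)\sin^2u\big)^{k'/2}\le e^{-\frac38k'\sin^2u}.$$

The right side is $\pi$-periodic. Its integral over one period is at most $5/\sqrt{k'}$, because $|\sin u|\ge2|u|/\pi$ on $[-\pi/2,\pi/2]$. Summing over periods bounds the expected increment by

$$\frac{10\rho}{\sqrt{k'}\,(1-e^{-\pi\rho})}\le\frac{10(\rho+1)}{\sqrt{k'}}\le\frac{Cm}{\lambda\sqrt k}.$$

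This is the claim with $\beta=\sqrt k$. ∎

### S4. Proofs of Theorem 4.7 and Corollary 4.8

**The instance.** Set

$$a=40\varepsilon,\qquad\lambda=\frac{5C_0a}L,\qquad N=\Big\lfloor\frac{L\Delta}{40C_0^2a^2}\Big\rfloor,\qquad q=\frac1n\Big\lceil4800C_0^2\,\frac{n\varepsilon}\Lambda\Big\rceil.$$

Recall that $\Delta\le L\le G$ and $n\ge\Lambda/\varepsilon$. For small enough $c$, we have $\lambda,q\le1/4$, $N\asymp L\Delta/\varepsilon^2$ and $q\asymp\varepsilon/\Lambda$.

Assign $K_i=K^\circ+H^{\rm odd}/q$ to $qn$ clients and $K_i=K^\circ+H^{\rm even}/q$ to another $qn$ clients. Call these clients *special*. The remaining *ordinary* clients receive $K_i=K^\circ$. Define

$$z_j(x)=x_{2j,j}/\lambda,\qquad f_i(x)=a\lambda K_i(z(x)).$$

Then $F=a\lambda K\circ z$. Start at the point of $\mathcal B$ whose blocks all equal $1$.

**Checking the assumptions.** Lemma 4.12 gives

$$\bar\ell\le\frac{5C_0a}\lambda=L,\qquad\|\nabla F\|\le C_0a\sqrt N\le\frac L2,\qquad\max F-\min F\le8Na\lambda\le\Delta.$$

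In particular, (5) holds. The deviation $\|\nabla f_i-\nabla F\|$ is at most $2C_0a$ for ordinary clients and $C_0a/q$ for special clients. By the choice of $q$, the heterogeneity is at most $3C_0^2a^2/q\le\sigma^2$, and $\|\nabla f_i\|\le L/2+C_0a/q\le G$.

At a point of $\mathcal B\cap\mathrm{St}(2N,N)$, all Riemannian gradients lie in $\mathcal B$. By Definition 3.1 and Section 2, all queries and iterates therefore stay in $\mathcal B$. There, $z_j=\sin\theta_j/\lambda$, and block $j$ of $\operatorname{grad}F$ has modulus $a|\partial_jK||\cos\theta_j|$. If $|z_j|<3$, then $|\cos\theta_j|\ge1/2$. Lemma 4.12(b) thus gives

$$|z_N(x_t)|\le1\quad\Longrightarrow\quad\|\operatorname{grad}F(x_t)\|\ge2\varepsilon.\tag{9}$$

**At most one new block per round.** Let $J_t$ be the largest $j$ such that $|z_j(x_{t'})|>1$ for some $t'\le t$, or $0$ if there is none. We show by induction that every block $j\ge J_t+2$ of $x_t$ equals $\pm1$.

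Suppose this holds in round $t$, with $J=J_t<N$. An induction over each client's queries gives two facts.

- An ordinary client, or a special client whose parity differs from that of $J+1$, preserves all blocks beyond $J$ up to sign. Indeed, its gradients vanish on these blocks by Lemma 4.12(c).
- Any other special client preserves all blocks beyond $J+1$ up to sign, by Lemma 4.12(c) with $J+1$ in place of $J$.

Both rules act blockwise, so the blocks beyond $J+1$ remain $\pm1$. This closes the induction and shows that $J_{t+1}\le J_t+1$.

Let $m_t$ be the number of special clients in $S_t$, so that $\mathbb Em_t=2qk$. If $m_t=0$, block $J+1$ changes at most by a sign, and $J_{t+1}=J_t$. Therefore

$$\mathbb EJ_T\le T\min\{1,2qk\}.\tag{10}$$

**Time needed to turn a block.** Let $\vartheta_t$ be the angle of block $J_t+1$ of $x_t$. Define $U_t=J_t+\Phi(\vartheta_t)$ if $J_t<N$, and $U_t=N$ otherwise.

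Condition on the past and on $S_t$, with $J_t<N$. Divide block $J_t+1$ of each returned model by $e^{\mathrm i\vartheta_t}$. The ordinary clients have the same objective and independent randomness, so they contribute $k-m_t$ i.i.d. signs. The special clients contribute a sum $W$ that is independent of these signs and satisfies $|W|\le m_t$. Given $W$, the server turns this block through the angle $\delta$ of Lemma 4.13.

We claim that

$$U_{t+1}-U_t\le\Phi(\vartheta_t+\delta)-\Phi(\vartheta_t).$$

This is an equality if $J_{t+1}=J_t$. Otherwise $\Phi(\vartheta_t+\delta)\ge1$, while $U_{t+1}=J_t+1$ because the next block, if there is one, equals $\pm1$.

Since $U_0=0$, Lemma 4.13 yields

$$\mathbb EJ_T\le\mathbb EU_T\le CT\beta q/\lambda.\tag{11}$$

By (10), (11) and Markov's inequality, $\mathbb P(J_T=N)\le1/2$ whenever $T$ is at most a small constant times

$$N\max\Big\{1,\frac1{qk},\frac\lambda{\beta q}\Big\}\asymp\mathcal T(\beta).$$

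Together with (9), this proves Theorem 4.7. ∎

**Proof of Corollary 4.8.** For $T\le c\mathcal T(\beta)$, Theorem 4.7 gives $\mathcal E_T\ge2\varepsilon^2$. This proves the lower bounds.

Suppose $G\ge\sigma^2/\varepsilon$. Since $V\le\sigma^2/k$, Theorem 4.6(a) gives $\mathcal E_T\le\varepsilon^2$ whenever $T\ge C\mathcal T(\beta)$ for an admissible $\beta$. The choice $\beta=1$ is sign-preserving and works with both rules. For RFedProj, we may instead take

$$\beta=\max\Big\{1,\sqrt{k/(8\log4T)}\Big\}.$$

Then $\mathcal T(\beta)\le\mathcal T(\sqrt k)\sqrt{8\log4T}$, so a sufficiently large constant multiple of $\mathcal T(\sqrt k)\sqrt{\log\mathcal T(\sqrt k)}$ rounds suffices.

Finally, if $k=n$, then $V=0$. The better of parts (a) and (b) of Theorem 4.6 gives $C(L+\Lambda)\Delta/\varepsilon^2$ rounds. ∎

### S5. Proof of Theorem 4.9

**The curve.** Let $N\ge12$ be even, and let $e_j$ be the coordinate vectors of $\mathbb R^N$, indexed modulo $N$. Let $\Gamma_0:\mathbb R/N\mathbb Z\to\mathbb R^N$ satisfy $\Gamma_0(j)=e_j$ and be affine between integers. Let $\Gamma$ be its convolution with a fixed smooth even probability density supported in $[-1/10,1/10]$. Then $\|\Gamma'\|\le\sqrt2$, $\|\Gamma''\|\le C$, and the image of $\Gamma$ has diameter at most $\sqrt2$.

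Write $d$ for the cyclic distance. We claim that

$$\|\Gamma(\theta')-\Gamma(\theta)\|\ge\tfrac1{17}\min\{d(\theta,\theta'),1\}.\tag{12}$$

The linear functional $x\mapsto\sum_{|j-\theta|\le5}(j-\theta)x_j$ has norm below $17$. It takes the value $\theta'-\theta$ at $\Gamma(\theta')$ whenever $|\theta'-\theta|\le3$, which proves (12) in that range. At larger cyclic distances, $\Gamma(\theta)$ and $\Gamma(\theta')$ are probability vectors with disjoint supports of size at most $3$. So (12) holds there too.

Thus $\Gamma$ is a smooth embedding with $\|\Gamma'\|\ge1/17$. The distance from $\Gamma(\theta')-\Gamma(\theta)$ to the tangent space at $\Gamma(\theta)$ is at most $C\min\{d(\theta,\theta')^2,1\}$. By (12), the image $\mathcal M$ of $R\Gamma$ satisfies (1) for a sufficiently large universal $R$.

**The losses.** Let $F$ be the linear function with $F(Re_j)=3R\varepsilon\,d(j,0)$. Then $F(R\Gamma(\theta))$ is the mollification of $3R\varepsilon\,d(\theta,0)$. Its first two derivatives are $O(\varepsilon)$, its range has length $O(\varepsilon N)$, and its slope on $[1,N/2-1]$ is $3R\varepsilon$. Hence $\|\operatorname{grad}F\|\le C\varepsilon$ everywhere, and $\|\operatorname{grad}F\|\ge2\varepsilon$ on that arc.

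Using Taylor's formula when $d\le1$, the range bound when $d>1$, and (12) in both cases, we obtain

$$F(y)-F(x)-\langle\operatorname{grad}F(x),y-x\rangle\le C\varepsilon N\|y-x\|^2\qquad(x,y\in\mathcal M).$$

Choose $N\asymp\Delta/\varepsilon$ with a small enough constant. Then $F$ satisfies Assumptions 4.2 and 4.4.

Give the loss $F/q$ to $qn$ clients and the zero loss to the others, where $q=\lceil C'n\varepsilon/\Lambda\rceil/n\asymp\varepsilon/\Lambda$. All $\ell_i$ vanish, the heterogeneity is at most $C\varepsilon^2/q$, and the Riemannian gradients are bounded by $C\varepsilon/q$. For a large universal $C'$, Assumptions 4.3 and 4.5 hold. For small enough $c$, we also have $q<1/49$ and $N\ge12$.

**The dynamics.** Start at parameter $N/4$. At most $qn$ clients move, so $\|\bar y-x_t\|\le\sqrt2Rq$. Either rule then gives $\|x_{t+1}-x_t\|\le2\sqrt2Rq$. By (12), the parameter changes by at most $49q$ per round. Leaving $[1,N/2-1]$ therefore takes at least

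$$\frac{N/4-1}{49q}\asymp\frac{\Delta\Lambda}{\varepsilon^2}$$

rounds. ∎
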